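\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\mathbb{E}_{t-1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Beyond Noise-Dependent Step Sizes:\\ AdaGrad-Norm Converges for Every $\eta\le 1/L_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
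We study AdaGrad-Norm on non-convex $(L_0,L_1)$-smooth objectives, with stochastic gradients of variance at most $\sigma_0^2+\sigma_1^2\norm{\nabla F}^2$. Faw et al.\ and Wang et al.\ (COLT'23) proved $\widetilde{O}(1/\sqrt T)$ rates in this setting, provided that the step-size parameter satisfies $\eta\lesssim 1/(L_1(1+\sigma_1^2))$. Their guarantees therefore require a bound on the multiplicative noise. We remove this requirement. For every $\eta\le 1/L_1$ and all $\sigma_0,\sigma_1\ge0$, the average squared gradient norm is $O(\log(T)/\sqrt T)$ with probability $1-\delta$, and it is $O(1/T)$ up to logarithms when $\sigma_0=0$.

We also determine the cost of ignoring the noise. The rate is multiplied by an explicit factor that stays bounded as $T\to\infty$, and a lower bound shows that the logarithm of this factor has the right order throughout the newly covered range of $\eta$. As $\delta\to0$, the factor is $(1/\delta)^{\Theta(\eta^2L_1^2\sigma_1^2)}$. Thus the behavior of the algorithm changes at $\eta\approx1/(L_1\sigma_1)$, well above the previously analyzed $1/(L_1\sigma_1^2)$, and the change affects the confidence exponent but not the rate in $T$. The proof uses a supermartingale built from a fractional power of the optimality gap and a bounded factor that contracts whenever multiplicative noise biases the update.
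\end{abstract}

\section{Introduction}

Consider minimizing a non-convex function $F$ by stochastic gradient descent,
\begin{equation}\tag{SGD}\label{eq:sgd}
\w_{t+1}=\w_t-\eta_t\g_t ,
\end{equation}
where the stochastic gradient $\g_t=\g(\w_t)$ comes from an oracle with
\begin{equation}\tag{Affine-var}\label{eq:affine}
\E[\g(\w)]=\nabla F(\w),\qquad \E\norm{\g(\w)-\nabla F(\w)}^2\le\sigma_0^2+\sigma_1^2\norm{\nabla F(\w)}^2 .
\end{equation}
A constant step size has to be matched to the curvature of $F$ and to the noise. Adaptive step sizes are meant to spare the user this work, and when $\nabla F$ is Lipschitz they do. The AdaGrad-Norm rule \cite{SM10},
\begin{equation}\tag{AG-Norm}\label{eq:alg}
\eta_t=\frac{\eta}{b_t},\qquad b_t^2=b_{t-1}^2+\norm{\g_t}^2,
\end{equation}
then drives the squared gradient norm to zero at rate $\widetilde O(1/\sqrt T)$ for all $\eta,b_0>0$ \cite{FTCMSW22}.

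Experiments on language models \cite{ZHSJ20} suggest a weaker model of curvature, known as $(L_0,L_1)$-smoothness:
\begin{equation}\tag{Generalized-smooth}\label{eq:gensmooth}
\norm{\nabla^2F(\w)}\le L_0+L_1\norm{\nabla F(\w)} .
\end{equation}
Faw, Rout, Caramanis and Shakkottai \cite{FRCS23} showed that the $\widetilde O(1/\sqrt T)$ rate survives in this model if $\sigma_1<1$, or if the gradient grows polynomially. Wang, Zhang, Ma and Chen \cite{WZMC23} obtained the rate without either restriction. Both analyses assume
\begin{equation}\tag{Noise-tuned}\label{eq:tuned}
\eta\lesssim\frac{1}{L_1(1+\sigma_1^2)} .
\end{equation}

The presence of $L_1$ in \eqref{eq:tuned} is unavoidable, since a large $\eta L_1$ can cause divergence even with exact gradients \cite{WZMC23}. The role of $\sigma_1$ is less clear. An example in \cite{FRCS23} shows that, when $\sigma_1$ grows with the horizon, an early run of misleading gradients can prevent all progress up to time $T$. That example does not decide whether the algorithm recovers on a fixed problem. Nor does it locate the step size at which multiplicative noise starts to do harm. We settle both points.

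\subsection{Contributions}

The analyses of \cite{FRCS23,WZMC23} bound the expected change in $F$. For large step sizes this is a poor quantity to track: our lower bound exhibits excursions of $F$ whose height is a large power of their inverse probability. We work instead with a suitable power of the optimality gap. This gives the following results.

(a) \textbf{Convergence without knowledge of the noise.} Theorem~\ref{thm:main} gives an $O(\log(T)/\sqrt T)$ rate for \eqref{eq:alg} with any $\eta\le1/L_1$ and any $b_0>0$. It holds for every lower-bounded $(L_0,L_1)$-smooth objective and all $\sigma_0,\sigma_1$, and uses no clipping or mini-batching. The range of $\eta$ is optimal up to an absolute constant.

(b) \textbf{An explicit price.} The bound carries a factor $e^{O(\Phi)}$, with $\Phi$ defined in \eqref{eq:Phi}. This factor is an absolute constant up to $\eta=\widetilde\Theta(1/(L_1\sqrt{1+\sigma_1^2}))$. As $\eta L_1\sqrt{1+\sigma_1^2}\to0$, the exponent of $1/\delta$ in the leading term tends to $1/2$, whereas it is at least $2$ in \cite{FRCS23,WZMC23}.

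(c) \textbf{A matching negative result.} Theorem~\ref{thm:lower} shows that a factor $e^{\Omega(\Phi)}$ is necessary for every $\eta$ between $1/(L_1(1+\sigma_1^2))$ and $1/L_1$. The factor is more than a burn-in cost: it multiplies the $1/\sqrt T$ term for arbitrarily large $T$.

\section{Related Works}

\textbf{AdaGrad step sizes under uniform smoothness.}
AdaGrad originates in online learning \cite{DHS11,SM10}. Ward et al.\ \cite{WWB20} analyzed \eqref{eq:alg} on smooth non-convex functions with bounded gradients. Faw et al.\ \cite{FTCMSW22} allowed unbounded gradients and \eqref{eq:affine}, and we borrow their division of the iterations into good and bad ones. Sharper bounds appear in \cite{WZMC23,JWW24}. Attia and Koren \cite{AK23} obtained polylogarithmic dependence on $1/\delta$ when the affine noise bound holds almost surely. Under moment assumptions alone, a polynomial dependence cannot be avoided without modifying the method \cite{CKS25}. Noise of infinite variance is treated in \cite{Liu26}.

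\textbf{AdaGrad step sizes under $(L_0,L_1)$-smoothness.}
The closest works are \cite{FRCS23,WZMC23}. To our knowledge, the best previous guarantee for \eqref{eq:alg} under our assumptions is that of \cite{WZMC23}: a rate $O(\log(T)/(\delta^2\sqrt T))$ for $\eta<1/(64L_1(1+\sigma_1^2))$. Its proof adds a multiple of $\norm{\nabla F(\w_t)}^2/b_t$ to the objective, and our potential also couples the objective with $b_t$. Hong and Lin \cite{HL24} treat coordinate-wise AdaGrad under almost-sure noise bounds, with $\eta$ chosen from the problem parameters. Like them, we use a surrogate for $b_t$ that involves the optimality gap. Bounding this gap along the whole trajectory is a strategy taken from \cite{AK23,LQTRJ23}. Crawshaw and Liu \cite{CL25} prove lower bounds for several AdaGrad variants under bounded noise, and \cite{MMR26} analyzes clipped AdaGrad.

\textbf{Other methods.}
Clipping was the first method analyzed under \eqref{eq:gensmooth} \cite{ZHSJ20,ZJFW20}, but it can fail under multiplicative noise \cite{FRCS23}. H\"ubler et al.\ \cite{HYLH24} show that normalized SGD with momentum needs no tuning when $\sigma_1=0$, at a cost exponential in $L_1$. Jin et al.\ \cite{JCC26} recently obtained a $\delta^{-1/2}$ dependence for Adam under generalized smoothness and second-moment conditions. Their step size is calibrated to the horizon, the confidence level and the problem constants.

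\section{Problem Setting}

We run \eqref{eq:sgd} with the step sizes \eqref{eq:alg} from a fixed point $\w_1\in\R^d$. Let $\F_t$ be the $\sigma$-algebra generated by $\g_1,\dots,\g_t$, and write $\Et$ for expectation given $\F_{t-1}$. Our four assumptions are those of \cite{FRCS23}. The second is the first-order form of \eqref{eq:gensmooth} introduced in \cite{ZJFW20}.

\begin{assumption}[Lower bound]\label{as:lb}
$F^*:=\inf_\w F(\w)>-\infty$.
\end{assumption}
\begin{assumption}[$(L_0,L_1)$-smoothness]\label{as:smooth}
$F$ is differentiable, and whenever $\norm{\w-\w'}\le1/L_1$,
\[
\norm{\nabla F(\w)-\nabla F(\w')}\le(L_0+L_1\norm{\nabla F(\w')})\norm{\w-\w'}.
\]
\end{assumption}
\begin{assumption}[Unbiasedness]\label{as:unbiased}
$\Et\g_t=\nabla F(\w_t)$.
\end{assumption}
\begin{assumption}[Affine variance]\label{as:var}
$\Et\norm{\g_t-\nabla F(\w_t)}^2\le\sigma_0^2+\sigma_1^2\norm{\nabla F(\w_t)}^2$.
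\end{assumption}

We abbreviate
\[
f_t=F(\w_t)-F^*,\quad G_t=\norm{\nabla F(\w_t)},\quad s_t=\frac{\norm{\g_t}}{b_t},\quad \zeta_t=b_t-b_{t-1},\quad \sigma^2=1+\sigma_1^2,\quad a=\eta L_1,
\]
and let $\Delta>0$ be any upper bound on $f_1$. Step $t$ has length $\eta s_t\le\eta$, and
\begin{equation}\label{eq:second}
\Et\norm{\g_t}^2\le\sigma_0^2+\sigma^2G_t^2 .
\end{equation}
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\section{Convergence of AdaGrad-Norm for every $\eta\le1/L_1$}

For a failure probability $\delta\in(0,1)$, define
\begin{equation}\label{eq:logs}
\ell=\log\frac{16}{\delta},\qquad N=\sigma^2\ell,\qquad m=\log\Big(N\Big(1+\frac{\Delta/\eta+\sigma_0+\eta L_0}{b_0}\Big)\Big),
\end{equation}
and
\begin{equation}\label{eq:Phi}
R=\ell+\sqrt{N\min\{m,N\}},\qquad \Phi=aR+a^2N .
\end{equation}
Note that $N\ge\ell>e$ and $m>1$. One can think of $N$ as the length of the longest run of misleading gradients that the oracle can produce with probability $\delta$.

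\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:lb}--\ref{as:var} hold with any $\sigma_0,\sigma_1\ge0$, and run \eqref{eq:alg} with any $0<\eta\le1/L_1$ and $b_0>0$. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac1T\sum_{t=1}^T\norm{\nabla F(\w_t)}^2\le\frac{\sigma_0Kh(T)}{\sqrt{\delta T}}+\frac{b_0Kh(T)}{T}+\frac{\sigma^2K^2h(T)^2}{\delta T}
\qquad\text{and}\qquad \max_{t\le T}f_t\le\eta Kh(T),
\]
where $K=Ce^{C\Phi}$ for an absolute constant $C$, and
\[
h(T)=\frac\Delta\eta+(\sigma_0+\eta L_0)(\ell+m)+\eta L_0\,(R^2+\log T).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. We comment on four aspects of the statement.

\textbf{No tuning to the noise.}
The algorithm needs only an upper bound on $L_1$. Neither $\Phi$ nor $R$ depends on $T$, so the rate is $O(\log(T)/\sqrt T)$ for every fixed problem and $\delta$. The same parameters give $O(\log^2(T)/T)$ when $\sigma_0=0$. Compared with the main theorem of \cite{FRCS23}, we drop the condition $\sigma_1<1$, enlarge the range of $\eta$, and reduce $\log^2T$ to $\log T$ in the leading term. Compared with \cite{WZMC23}, the range of $\eta$ is larger by a factor $64(1+\sigma_1^2)$.

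\textbf{Dependence on the confidence.}
As $\delta\to0$ we have $\Phi=(a+a^2\sigma^2+o(1))\log(1/\delta)$. The leading term therefore scales as
\[
(1/\delta)^{\frac12+C(a+a^2\sigma^2)+o(1)} .
\]
The exponent is bounded by an absolute constant as long as $\eta\le1/(L_1\sigma)$. We have not optimized $C$. When $a\sigma$ is of order one and \eqref{eq:tuned} also holds, the exponent in \cite{WZMC23} may be numerically smaller than ours.

\textbf{Dependence on $b_0$.}
A small $b_0$ enters only through the logarithm $m$. Moreover $\Phi\le3aN$ for every $b_0$, so $K$ stays bounded as $b_0\to0$.

\textbf{Large variance regime.}
If $\sigma_1$ is allowed to grow with $T$, then $K$ can exceed every power of $T$. This is why the theorem is consistent with the non-convergence example of \cite{FRCS23}. Section~\ref{sec:lower} shows that this growth of $K$ is real.

\section{Key technical ideas}\label{sec:ideas}

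Integrating Assumption~\ref{as:smooth} along step $t$, and using $\eta L_1\le1$, gives
\begin{equation}\label{eq:descent}
f_{t+1}\le f_t+\xi_t+\frac{\eta^2L_0}{2}s_t^2,\qquad\text{where}\qquad
\xi_t:=-\frac{\eta\ip{\nabla F(\w_t)}{\g_t}}{b_t}+\frac{\eta G_t}{2}s_t^2 .
\end{equation}
Clearly $|\xi_t|\le\frac32\eta G_ts_t$. The next lemma turns this into a bound on the \emph{relative} change of the gap. Inequalities of this kind are standard (see, e.g., \cite{ZJFW20,LQTRJ23}). We need a leading constant below one in order to reach $\eta=1/L_1$.

\begin{lemma}\label{lem:grad}
Under Assumptions~\ref{as:lb} and~\ref{as:smooth}, for every $\w$ and every $L>0$ with $L\ge L_1$,
\[
\norm{\nabla F(\w)}\le\tfrac45L\big(F(\w)-F^*+3L_0/L^2\big).
\]
\end{lemma}

Since $b_t$ depends on $\g_t$, the update is biased. We will see that the bias is controlled by the expected growth of $b_t$, which motivates the following variant of the good times of \cite{FTCMSW22,FRCS23}.

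\begin{definition}[Good and bad times]\label{def:good}
Time $t$ is \emph{good} if $\Et\zeta_t\le G_t/14$. Otherwise it is \emph{additively bad} if $\sigma G_t<\sigma_0$, and \emph{multiplicatively bad} if $\sigma G_t\ge\sigma_0$.
\end{definition}

The type of time $t$ is $\F_{t-1}$-measurable. At good times $\xi_t$ has non-positive drift. At additively bad times the gradient is small, and the errors will be summable. At multiplicatively bad times, however, even $\log f_t$ can drift upward, so no power of the gap is a supermartingale by itself.

\subsection{A potential that gains from bad times}

The following parameters appear only in the analysis. With $c_0=10^{-7}$, set
\begin{gather*}
\alpha=\max\{a,1/R\},\qquad \Psi=\alpha R+\alpha^2N,\qquad \theta=\frac{c_0\ell}{\Psi},\qquad \lambda=\frac{240\sigma^2\alpha}{\eta},\\
\nu=\begin{cases}\min\{1,\alpha\sqrt{N/m}\}&\text{if }m\le N,\\0&\text{if }m>N,\end{cases}\\
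D_0=\Delta+1600\eta\big[(\sigma_0+\eta L_0)(\ell+m)+\eta L_0R^2\big],\qquad D=D_0+1600\eta^2L_0\log T .
\end{gather*}
Since $D_0\ge3\eta^2L_0/\alpha^2$, Lemma~\ref{lem:grad} with $L=\alpha/\eta$ gives
\begin{equation}\label{eq:rho}
\rho_t:=\frac{\eta G_t}{f_t+D_0}\le\frac45\alpha .
\end{equation}

\begin{definition}[Potential]\label{def:V}
For $f>-D_0$ and $b>0$, let
\[
J(f,b)=\frac{b}{b+\lambda(f+D_0)}\in(0,1),\qquad V(f,b)=(f+D)^{\theta}\,J(f,b)^{-\nu\theta}\,\big(2-J(f,b)\big).
\]
We write $\tb_t=b_{t-1}+\lambda(f_t+D_0)$, which is $\F_{t-1}$-measurable.
\end{definition}

The ratio $J$ measures how far the accumulator $b$ has caught up with the gap. Our main observation is that multiplicative noise cannot bias the update without pushing this ratio up.

\begin{lemma}[Drift at bad times]\label{lem:J}
If $t$ is multiplicatively bad, then $J(f_t,b_{t-1})\le\frac12$ and
\[
\Et\,J(f_t+\xi_t,b_t)\ge J(f_t,b_{t-1})+\frac{G_t}{280\,\tb_t}.
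\]
\end{lemma}

The reason is a cancellation. The numerator of $J$ contains $b_t$, so the increment $\xi_t$ enters to first order through the product $b_t\xi_t$. In this product the stochastic gradient is no longer normalized, and Assumption~\ref{as:unbiased} applies exactly.

The factor $2-J$ lies in $(1,2)$, so it costs almost nothing in the final bound. Yet at a multiplicatively bad time it contracts by a fraction of order $\rho_t/(\alpha\sigma^2)$. Meanwhile the logarithm of $(f+D)^\theta$ grows by $O(\theta\rho_ts_t)$. Comparing these two quantities already gives convergence for every $\eta\le1/L_1$, with $\theta\approx1/(\alpha\sigma^2)$.

The middle factor of $V$ sharpens this exponent. A step of length $\eta s_t$ raises $\log b$ by at least $s_t^2/2$, and $J^{-\nu\theta}$ converts this into a penalty of order $\nu\theta s_t^2$. The net growth is then $O(\theta\rho_t^2/\nu)$ for every value of $s_t$. This allows $\theta\approx\nu/(\alpha\sigma)^2$.

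\subsection{The descent lemma}

Define the $\F_{t-1}$-measurable quantities
\begin{gather*}
\Pi_t=\frac{\theta\eta G_t^2}{2(f_t+D)\tb_t},\qquad
\omega_t=\frac{1600(2\theta+1)\eta\sigma_0^2}{D_0(b_{t-1}+\sigma_0)},\qquad
\omega_t'=\eta^2L_0\Big(\frac\theta D+\frac{(\theta+1)\lambda}{b_{t-1}+\lambda D_0}\Big).
\end{gather*}
Here $\Pi_t$ records progress, while $\omega_t$ and $\omega'_t$ account for the additive noise and for $L_0$.

\begin{lemma}[One-step inequality]\label{lem:onestep}
At every time $t$, good or bad,
\[
\Et\Big[V(f_{t+1},b_t)\,e^{-(\omega_t+\omega_t')s_t^2}\Big]\le V(f_t,b_{t-1})\,e^{-\Pi_t}.
\]
\end{lemma}

The terms $(\omega_t+\omega_t')s_t^2$ can be summed pathwise. A maximal inequality then gives a descent lemma for the logarithm of the gap.

\begin{lemma}[Descent lemma]\label{lem:descent}
With probability at least $1-\delta/2$, simultaneously for all $t\ge1$,
\[
\log\frac{f_t+D}{D}+\sum_{j<t}\frac{\eta G_j^2}{2(f_j+D)\tb_j}\le C\Psi+\frac{2\eta^2L_0}{D}\log\frac{b_{t-1}}{b_0}.
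\]
\end{lemma}

To deduce Theorem~\ref{thm:main}, we stop the process when $\sum_tG_t^2$ first exceeds its claimed bound. Up to that time \eqref{eq:second} controls $b_t$, and Lemma~\ref{lem:descent} then shows that the bound was not exceeded.

\section{The price of multiplicative noise}\label{sec:lower}

We now show that the factor $K$ is a property of the algorithm. Let
\[
\Phi_-:=\Phi-a\ell=a^2N+a\sqrt{N\min\{m,N\}} .
\]
If $\eta\ge1/(L_1\sigma^2)$, then $a\ell\le a^2N$, and so $\Phi/2\le\Phi_-\le\Phi$.

\begin{theorem}\label{thm:lower}
Let $L_1,\Delta>0$, $L_0=L_1^2\Delta$, $\sigma_1\ge1$ and $0\le\sigma_0\le L_1\Delta$. Fix $0<\eta\le1/L_1$, $0<b_0\le L_1\Delta/36$, $\delta\in(0,1/2]$ and $T\ge1$. There are a function $F:\R^3\to\R$ with $F(\w_1)-F^*\le\Delta$ and an oracle, satisfying Assumptions~\ref{as:lb}--\ref{as:var}, such that with probability at least $\delta$ the iterates of \eqref{eq:alg} obey
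\[
\min_{t\le T}\norm{\nabla F(\w_t)}^2\ge c\,\min\Big\{L_1^2\Delta^2,\ e^{c\Phi_-}\Big(\frac{\sigma_0\Delta}{\eta\sqrt T}+\frac{L_1\Delta^2}{\eta T}\Big)\Big\}.
\]
\end{theorem}

In this setting $h(T)\le C(\Delta/\eta)(\ell+m+\Phi^2+\log T)$. For $\eta\ge1/(L_1\sigma^2)$, the $1/\sqrt T$ terms of Theorems~\ref{thm:main} and~\ref{thm:lower} therefore agree up to the constant in the exponent, logarithms, and the factor $\delta^{-1/2}$. We make no optimality claim for that last factor, or for large $b_0$.

The construction starts from the example of \cite{FRCS23}, in which a two-point oracle pushes the iterate up an exponential for about $N$ steps. There, step $t$ is shown to have length at least of order $\eta/\sqrt t$, which gives a height $e^{\Omega(a\sqrt N)}$. We use the fact that the climb can sustain itself. With steps of length $\eta s$, the logarithm of the gradient grows at a rate of order $as$, whereas $\log b_t$ grows at a rate of order $s^2$. Thus $s\approx a$ can be maintained throughout the run, which gives the term $a^2N$. Spreading the initial slack between $b_0$ and the gradient evenly over the run gives the other term of $\Phi_-$. To make the damage last, the way down leads across a long shallow slope. There, as in \cite{CL25}, noise in an unused coordinate keeps the steps short.

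\textbf{The best step size lies outside \eqref{eq:tuned}.}
Fix $\delta$ in the setting of Theorem~\ref{thm:lower}. For large $T$, the worst-case coefficient of $1/\sqrt T$ is at least $c\sigma_0L_1\Delta\,e^{ca^2\sigma^2}/a$. This is $\Omega(\sigma\sigma_0L_1\Delta)$ for every $a\le1$, and $\Omega(\sigma^2\sigma_0L_1\Delta)$ under \eqref{eq:tuned}. Now take $a=1/(\sigma\ell\sqrt{m_0})$ with $m_0=\log(NL_1\Delta/(36b_0))$. Then $m\le Cm_0$ and $\Phi\le C$, so Theorem~\ref{thm:main} gives the coefficient $\widetilde O(\sigma\sigma_0L_1\Delta)$. Obeying \eqref{eq:tuned} thus costs a factor $\widetilde\Omega(\sigma_1^2)$ in the number of iterations needed for high accuracy.

Finally, the condition $\eta\le1/L_1$ cannot be relaxed by more than a constant factor. This is due to Wang et al.\ \cite{WZMC23}. For completeness, Appendix~\ref{app:lower} gives a short example that fits our assumptions.

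\begin{proposition}[cf.\ \cite{WZMC23}]\label{prop:div}
There is an absolute constant $C_*$ with the following property. For all $\eta\ge C_*/L_1$ and $b_0>0$, there is a positive $(0,L_1)$-smooth function on $\R^2$ on which \eqref{eq:alg} with exact gradients has $G_t=e^{2\pi(t-1)}G_1>0$ for all $t$.
\end{proposition}

\appendix

\section{Auxiliary Lemmas}

\subsection{Facts about the accumulator}

\begin{fact}\label{fact:acc}
For every $t\ge1$,
\begin{equation}\label{eq:acc}
\zeta_t\le s_t\norm{\g_t},\qquad \zeta_t\le\frac{\norm{\g_t}^2}{2b_{t-1}},\qquad s_t^2\le\frac{2\zeta_t}{b_t}=2\Big(1-\frac{b_{t-1}}{b_t}\Big).
\end{equation}
Moreover, for every $z\ge0$,
\begin{equation}\label{eq:sums}
\sum_{j\le t}s_j^2\le2\log\frac{b_t}{b_0},\qquad \sum_{j\le t}\frac{z\,s_j^2}{b_{j-1}+z}\le2\log\Big(1+\frac z{b_0}\Big).
\end{equation}
\end{fact}
\begin{proof}
The bounds \eqref{eq:acc} follow from $\norm{\g_t}^2=\zeta_t(b_t+b_{t-1})$. Since $1-x\le\log(1/x)$, we have $s_j^2\le2\log(b_j/b_{j-1})$ and
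\[
\frac{z\,s_j^2}{b_{j-1}+z}\le\frac{2z}{b_{j-1}+z}\Big(1-\frac{b_{j-1}}{b_j}\Big)=2\Big(1-\frac{1+z/b_j}{1+z/b_{j-1}}\Big)\le2\log\frac{1+z/b_{j-1}}{1+z/b_j}.
\]
Both bounds telescope.
\end{proof}

\subsection{Facts about $(L_0,L_1)$-smooth functions}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Assumption~\ref{as:smooth} remains true with $L$ in place of $L_1$. Hence $\psi:=\norm{\nabla F}+L_0/L$ satisfies
\begin{equation}\label{eq:psi}
\psi(\mathbf x)\le(1+L\norm{\mathbf x-\mathbf x'})\,\psi(\mathbf x')\qquad\text{whenever }\norm{\mathbf x-\mathbf x'}\le1/L .
\end{equation}
The field $-\nabla F/\norm{\nabla F}$ is locally Lipschitz away from stationary points. Let $\gamma$ be its integral curve with $\gamma(0)=\w$. Having unit speed, $\gamma$ either exists for all time or reaches a stationary point in finite time. In the latter case we keep it at that point. Then $\gamma$ is $1$-Lipschitz, and $\frac{d}{dr}F(\gamma(r))=-\norm{\nabla F(\gamma(r))}$ for almost every $r$.

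Applying \eqref{eq:psi} repeatedly gives $\psi(\gamma(k/L+r))\ge2^{-k}\psi(\w)/(1+Lr)$ for integers $k\ge0$ and $r\in[0,1/L]$. Summing over $k=0,\dots,3$,
\[
F(\w)-F^*\ge\int_0^{4/L}\Big(\psi(\gamma(r))-\frac{L_0}L\Big)dr\ge\frac{15\log2}{8}\cdot\frac{\psi(\w)}L-\frac{4L_0}{L^2}\ge\frac{5\norm{\nabla F(\w)}}{4L}-\frac{3L_0}{L^2},
\]
because $\frac{15}8\log2>\frac54$.
\end{proof}

\subsection{Facts about the parameters and the potential}

\begin{fact}\label{fact:par}
With the convention $\alpha/0=\infty$:
\begin{enumerate}
\item[(i)] $\alpha\le1$, \ $1\le\Psi\le\Phi+2$, and $\nu m\le\Psi$;
\item[(ii)] $\theta\alpha\le c_0$ and $\theta\sigma^2\alpha\min\{1,\alpha/\nu\}\le c_0$;
\item[(iii)] $\omega_t\le1$ and $\tb_t\ge200\sigma_0$;
\item[(iv)] $\sigma^2D_0/(\eta b_0)\le9600e^{3m}$ and $D\le D_0(1+\log T)$.
\end{enumerate}
\end{fact}
\begin{proof}
We use $\max\{\ell,\sqrt N\}\le R\le2N$.

(i) Both $a$ and $1/R$ are at most $1$. Also $1\le\alpha R\le aR+1$ and $\alpha^2N\le a^2N+1$. If $\nu>0$, then $m\le N$ and $\nu m\le\alpha\sqrt{Nm}\le\alpha R$.

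(ii) The first bound follows from $\Psi\ge\alpha\ell$. The second is equivalent to $\alpha N\min\{1,\alpha/\nu\}\le\Psi$. If $m>N$, this holds because $R\ge N$. If $m\le N$, then $\alpha^2N/\nu=\max\{\alpha^2N,\alpha\sqrt{Nm}\}\le\Psi$.

(iii) We have $2\theta+1\le2c_0\ell+1\le\ell$ and $D_0\ge1600\eta\sigma_0\ell$, so $\omega_t\le1$. Also $\tb_t\ge\lambda D_0\ge240\cdot1600\,\alpha N\sigma_0$, and $\alpha N\ge N/R\ge1/2$.

(iv) Let $W=\Delta/\eta+\sigma_0+\eta L_0$. Then $D_0/\eta\le1600W(\ell+m+R^2)$. By \eqref{eq:logs}, $\sigma^2W/b_0\le e^m$ and $N\le e^m$, so $\ell+m+R^2\le6e^{2m}$. The last claim follows from $D_0\ge1600\eta^2L_0$.
\end{proof}

\begin{fact}\label{fact:V}
$V$ is increasing in $f$ and decreasing in $b$. Its logarithmic slope $p(f,b):=\partial_f\log V(f,b)$ satisfies
\begin{equation}\label{eq:slope}
\frac\theta{f+D}\le p(f,b)\le\frac\theta{f+D}+\frac{(\theta+1)\lambda}{b+\lambda(f+D_0)}\le\frac{2\theta+1}{f+D_0}.
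\end{equation}
Furthermore, whenever $f>-D_0$ and $f+x>-D_0$,
\begin{equation}\label{eq:concave}
V(f+x,b)\le V(f,b)\,e^{p(f,b)x}.
\end{equation}
\end{fact}
\begin{proof}
$J$ decreases in $f$ and increases in $b$, which gives the monotonicity. With $\tb=b+\lambda(f+D_0)$,
\[
p(f,b)=\frac\theta{f+D}+\frac\lambda\tb\Big(\nu\theta+\frac{J}{2-J}\Big),
\]
which gives \eqref{eq:slope}. The functions $f+D$, $1/J$ and $2-J$ are positive and concave in $f$. Hence $\log V$ is concave in $f$, and \eqref{eq:concave} follows.
\end{proof}

\section{Proofs for the convergence rate}\label{app:upper}

In the first two subsections we fix $t$ and write $\E=\Et$, $b=b_{t-1}$, $b'=b_t$ and $\nabla F=\nabla F(\w_t)$. We drop the index $t$ from all other quantities, and set $\beta=\E\zeta$ and $\mu=\E s^2$. By \eqref{eq:descent} and $f_{t+1}\ge0$,
\begin{equation}\label{eq:domain}
f+\xi\ge-\eta^2L_0/2\ge-D_0/2,
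\end{equation}
so $V$ and $J$ are defined at $f+\xi$.

\subsection{The drift at multiplicatively bad times}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
By \eqref{eq:second}, $\E\norm\g^2\le2\sigma^2G^2$. Thus \eqref{eq:acc} gives $G/14<\beta\le\sigma^2G^2/b$, so $G>0$ and $b<14\sigma^2G$. Let $A=\lambda(f+D_0)$, so that $\tb=b+A$. By \eqref{eq:rho}, $A\ge300\sigma^2G$. In particular $b\le A$, which is the first claim.

We have $J(f+\xi,b')=b'/(\tb+\zeta+\lambda\xi)$. Bounding $x\mapsto1/x$ from below by its tangent at $\tb$,
\[
J(f+\xi,b')-J(f,b)\ge\frac{b'(\tb-\zeta-\lambda\xi)-b\tb}{\tb^2}=\frac{A\zeta-\zeta^2-\lambda b'\xi}{\tb^2}.
\]
Next, $b's^2\le2\zeta$ by \eqref{eq:acc}, and $\lambda\eta G=\rho A\le\frac45A$ by \eqref{eq:rho}. Therefore
\[
\lambda b'\xi=-\lambda\eta\ip{\nabla F}{\g}+\tfrac12\lambda\eta G\,b's^2\le-\lambda\eta\ip{\nabla F}{\g}+\tfrac45A\zeta .
\]
Now take expectations, using $\E\ip{\nabla F}\g=G^2\ge0$ and $\E\zeta^2\le\E\norm\g^2\le AG/150$:
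\[
\E J(f+\xi,b')-J(f,b)\ge\frac{A\beta/5-AG/150}{\tb^2}\ge\frac{AG}{140\,\tb^2}\ge\frac G{280\,\tb}.\qedhere
\]
\end{proof}

\subsection{Deriving the one-step inequality}

\begin{proof}[Proof of Lemma~\ref{lem:onestep}]
By \eqref{eq:slope}, \eqref{eq:domain} and $b'\ge b$, we have $\eta^2L_0\,p(f+\xi,b')\le2\omega'$. Hence \eqref{eq:descent} and Fact~\ref{fact:V} give $V(f_{t+1},b')\le V(f+\xi,b')e^{\omega's^2}$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\E\big[Ye^{-\omega s^2}\big]\le e^{-\Pi},\qquad\text{where }Y:=\frac{V(f+\xi,b')}{V(f,b)} .
\end{equation}

\emph{A general estimate.} Let $p=p(f,b)$. By Fact~\ref{fact:V},
\begin{equation}\label{eq:Ybound}
Y\le e^{p\xi}\qquad\text{and}\qquad \Pi\le\frac{p\eta G^2}{2\tb}\le\frac{p\eta G^2}{2b}.
\end{equation}
By \eqref{eq:slope}, \eqref{eq:rho} and Fact~\ref{fact:par}, $p\eta G\le\frac45(2\theta+1)\alpha\le1$. Thus $|p\xi|\le\frac32p\eta Gs\le\frac32$. Since $\norm\g(1/b-1/b')=s\zeta/b\le\zeta/b$, Assumption~\ref{as:unbiased} gives
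\[
\E\xi\le-\frac{\eta G^2}b+\frac{\eta G\beta}b+\frac{\eta G\mu}2 .
\]
We also have $\E(p\xi)^2\le\frac94p\eta G\mu$, and $\mu\le2\beta/b$ by \eqref{eq:acc}. As $e^x\le1+x+x^2$ for $|x|\le\frac32$, we obtain
\begin{equation}\label{eq:taylor}
\E e^{p\xi}\le1-\frac{p\eta G}b\,(G-7\beta).
\end{equation}

\emph{Good times.} Here $7\beta\le G/2$. By \eqref{eq:Ybound} and \eqref{eq:taylor}, $\E Y\le1-\Pi$, which implies \eqref{eq:goal}.

\emph{Additively bad times.} Here $\E\norm\g^2\le2\sigma_0^2$. By \eqref{eq:acc} and Cauchy--Schwarz, $\beta\le\sigma_0\sqrt{2\mu}$, and so $G<14\beta\le20\sigma_0\sqrt\mu$. We bound $\mathcal E:=\E e^{p\xi}-1+\Pi$ in two ways. First, by \eqref{eq:Ybound} and \eqref{eq:taylor},
\[
\mathcal E\le\frac{p\eta}b\Big(7\beta G-\frac{G^2}2\Big)\le\frac{49p\eta\beta^2}{2b}\le\frac{49p\eta\sigma_0^2\mu}b .
\]
Second, $e^x-1\le\frac52|x|$ for $|x|\le\frac32$, and $\tb\ge200\sigma_0$, so
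\[
\mathcal E\le\frac{15}4p\eta G\sqrt\mu+\frac{p\eta G^2}{2\tb}\le76\,p\eta\sigma_0\mu .
\]
Since $\min\{1,\sigma_0/b\}\le2\sigma_0/(b+\sigma_0)$ and $p\le(2\theta+1)/D_0$, the two bounds together give $\mathcal E\le\omega\mu/10$. Finally, $e^{-\omega s^2}\le1-\omega s^2/2$ because $\omega\le1$, and $e^{p\xi}\ge e^{-3/2}>1/5$. Therefore
\[
\E\big[Ye^{-\omega s^2}\big]\le\E\big[e^{p\xi}(1-\omega s^2/2)\big]\le\E e^{p\xi}-\frac{\omega\mu}{10}\le1-\Pi .
\]

\emph{Multiplicatively bad times.} We bound the first two factors of $V$ pathwise. Since $\xi\le\frac32\rho s(f+D_0)$ and $D\ge D_0$,
\[
\frac{f+\xi+D}{f+D}\le1+\tfrac32\rho s .
\]
Let $A=\lambda(f+D_0)$, and recall from Lemma~\ref{lem:J} that $A/\tb\ge\frac12$. By \eqref{eq:acc},
\[
\frac{J(f,b)}{J(f+\xi,b')}\le\big(1+\tfrac32\rho s\big)\frac{1+A/b'}{1+A/b}=\big(1+\tfrac32\rho s\big)\Big(1-\frac A\tb\Big(1-\frac b{b'}\Big)\Big)\le\big(1+\tfrac32\rho s\big)\Big(1-\frac{s^2}4\Big).
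\]
These two factors thus contribute at most
\[
\theta\Big(3\rho s-\frac{\nu s^2}4\Big)\le9\theta\rho\min\Big\{1,\frac\alpha\nu\Big\}\le4320\,c_0\frac G\tb
\]
to $\log Y$. The first inequality uses $s\le1$ and, if $\nu>0$, the bound $3\rho s-\nu s^2/4\le9\rho^2/\nu$. The second uses $\rho=\lambda\eta G/A\le480\sigma^2\alpha G/\tb$ and Fact~\ref{fact:par}(ii).

For the third factor, Lemma~\ref{lem:J} and $2-J\le2$ give
\[
\frac{\E[2-J(f+\xi,b')]}{2-J(f,b)}\le1-\frac G{560\,\tb}.
\]
Moreover $\Pi\le\theta\rho G/\tb\le c_0G/\tb$. Since $4321c_0\le1/560$, we conclude that $\E Y\le e^{-\Pi}$. This proves \eqref{eq:goal} in the last case.
\end{proof}

\subsection{Deriving the descent lemma}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
By Lemma~\ref{lem:onestep},
\[
M_t=V(f_t,b_{t-1})\exp\Big(\sum_{j<t}\big(\Pi_j-(\omega_j+\omega_j')s_j^2\big)\Big)
\]
is a non-negative supermartingale with respect to $(\F_{t-1})_{t\ge1}$. By Ville's maximal inequality, $\sup_tM_t\le2M_1/\delta$ with probability at least $1-\delta/2$. We have $V(f_t,b_{t-1})\ge(f_t+D)^\theta$. Since $f_1\le D_0\le D$, we also have $M_1\le2(2D)^\theta(1+2\lambda D_0/b_0)^{\nu\theta}$. Taking logarithms and dividing by $\theta$, the left side of the lemma is at most
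\begin{equation}\label{eq:fourterms}
\log2+\frac\ell\theta+\nu\log\Big(1+\frac{2\lambda D_0}{b_0}\Big)+\frac1\theta\sum_{j<t}(\omega_j+\omega_j')s_j^2 .
\end{equation}
By Fact~\ref{fact:par}(iv), $\log(1+2\lambda D_0/b_0)\le Cm$. Since $\ell/\theta=\Psi/c_0$, Fact~\ref{fact:par}(i) bounds the first three terms by $C\Psi$. By \eqref{eq:sums}, the last term of \eqref{eq:fourterms} is at most
\[
3200\Big(2+\frac1\theta\Big)\frac{\eta\sigma_0}{D_0}\log\Big(1+\frac{\sigma_0}{b_0}\Big)
+2\Big(1+\frac1\theta\Big)\frac{\eta^2L_0}{D_0}\log\Big(1+\frac{\lambda D_0}{b_0}\Big)
+\frac{2\eta^2L_0}D\log\frac{b_{t-1}}{b_0}.
\]
The first two logarithms are at most $Cm$, and $D_0\ge\eta(\sigma_0+\eta L_0)m$. So the first two summands total at most $C(1+1/\theta)\le C\Psi$.
\end{proof}

\subsection{Convergence for all $\sigma_1$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H=D/\eta\le1600h(T)$ and $S_t=\sum_{j\le t}G_j^2$. For a number $K_0\ge1$ to be chosen, put
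\[
\Gamma=b_0+\sigma_0\sqrt{T/\delta}+\sigma^2K_0H/\delta .
\]
Let $\tau$ be the first $t\le T$ with $S_t>K_0H\Gamma$, and let $\tau=T$ if there is none. Then $\{t<\tau\}\in\F_{t-1}$ and $S_{\tau-1}\le K_0H\Gamma$. By \eqref{eq:second},
\[
\E\sum_{t<\tau}\norm{\g_t}^2\le\sigma_0^2T+\sigma^2K_0H\Gamma\le2\delta\Gamma^2 .
\]
By Markov's inequality, $b_{\tau-1}^2\le b_0^2+4\Gamma^2\le9\Gamma^2$ with probability at least $1-\delta/2$. We work on the intersection of this event with that of Lemma~\ref{lem:descent}, which has probability at least $1-\delta$.

Fact~\ref{fact:par}(iv) gives $\log(3\Gamma/b_0)\le\log K_0+C(\ell+m+\log T)$. Also $D\ge1600\eta^2L_0(\ell+m+\log T)$. Hence, for every $t\le\tau$, the right side of Lemma~\ref{lem:descent} is at most
\[
U:=C_1\Psi+\tfrac18\log K_0 ,
\]
where $C_1$ is an absolute constant that does not depend on $K_0$. Both terms on the left side of that lemma are non-negative. So for $t\le\tau$,
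\[
f_t+D\le\eta He^U,\qquad \tb_t\le3\Gamma+240\sigma^2He^U\le243\Gamma e^U,\qquad G_t\le He^U,
\]
where the last bound uses \eqref{eq:rho}. Applying Lemma~\ref{lem:descent} at $t=\tau$ now gives
\[
S_\tau=S_{\tau-1}+G_\tau^2\le486\,Ue^{2U}H\Gamma+e^{2U}H^2\le487e^{3U}H\Gamma=487e^{3C_1\Psi}K_0^{3/8}H\Gamma .
\]
Choose $K_0=(487e^{3C_1\Psi})^{8/5}$, so that $487e^{3U}=K_0$. Then $S_\tau\le K_0H\Gamma$. By the definition of $\tau$, this forces $\tau=T$. Thus $S_T\le K_0H\Gamma$ and $\max_{t\le T}f_t\le\eta K_0H$. Since $\Psi\le\Phi+2$, we have $K_0H\le Ce^{C\Phi}h(T)$. Dividing the bound on $S_T$ by $T$ completes the proof.
\end{proof}

\section{Proofs of the negative results}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Rescaling.}
We construct a $(12,6)$-smooth function $\hat F$ with $\inf\hat F=0$ and $\hat F(\mathbf0)\le6$, and take $\w_1=\mathbf 0$ and $F(\w)=\frac\Delta6\hat F(L_1\w/6)$. Then $F$ is $(L_1^2\Delta/18,L_1)$-smooth, and $F(\w_1)-F^*\le\Delta$. Gradients of $F$ are those of $\hat F$ multiplied by $L_1\Delta/36$, and we scale the oracle in the same way. The run on $F$ corresponds to a run on $\hat F$ with the same $\sigma_1$ and with
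\[
\hat\eta=\frac a6\le\frac16,\qquad \hat b_0=\frac{36b_0}{L_1\Delta}\le1,\qquad \hat\sigma_0=\frac{36\sigma_0}{L_1\Delta}.
\]
Let $m_0=\log(N/\hat b_0)$, and define
\[
s=\frac12\max\Big\{\hat\eta,\sqrt{\frac{\min\{m_0,N\}}N}\Big\}\le\frac12,\qquad n=\Big\lfloor\frac{\sigma_1^2}4\log\frac1\delta\Big\rfloor,\qquad Z=n\hat\eta s .
\]
Since $\sigma_1\ge1$ and $\delta\le1/2$, we have $N/40-1\le n\le N/4$. Hence
\[
Z\ge c\Big(a^2N+a\sqrt{N\min\{m_0,N\}}\Big)-1 .
\]
If $a\ge1/N$, then $\Delta/\eta+\sigma_0+\eta L_0\le(N+2)L_1\Delta$, so $m\le Cm_0$. If $a<1/N$, then $\Phi_-\le2$. In both cases,
\begin{equation}\label{eq:Z}
Z\ge c\Phi_--C .
\end{equation}

\textbf{The objective.}
If $Z<1$, let $P\equiv1$ and reset $n=0$. Otherwise let $X=(Z-1)/2$, and let $P(x)=\int_{-\infty}^xP'$, where
\[
P'(x)=\begin{cases}e^x&x\le X,\\ \max\{(e^X+1)e^{X-x}-1,\,0\}&x\ge X.\end{cases}
\]
This derivative vanishes for $x\ge X+\log(1+e^X)$, and in particular for $x\ge Z$. In both cases $P(0)=1$, $0\le P'\le P$, and $\log(1+P')$ is $1$-Lipschitz. Moreover, $P$ is constant on $[n\hat\eta s,\infty)$, with value
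\begin{equation}\label{eq:Pbar}
\bar P\ge\max\{1,e^{(Z-1)/2}\}.
\end{equation}
Next define $\varepsilon>0$ and $\kappa$ by
\[
\varepsilon^2=\min\Big\{1,\max\Big\{\frac{\bar P^2}{\hat\eta T},\frac{\bar P\hat\sigma_0}{2\hat\eta\sqrt T}\Big\}\Big\},\qquad\kappa=\frac\varepsilon{\bar P}\le1,
\]
and set
\[
q(y)=\max\big\{e^{-|y|},\ \kappa e^{-\operatorname{dist}(y,[-4/\kappa,0])}\big\},\qquad Q(y)=\int_{-\infty}^yq .
\]
Then $\log q$ is $1$-Lipschitz, $q(0)=1$, $Q(0)\le6$ and $Q\le8$. Also $q\ge\kappa$ on $[-4/\kappa,0]$, with equality on $I:=[-4/\kappa,-1/\kappa]$. The objective is
\[
\hat F(x,y,z)=P(x)Q(y),\qquad\text{so that}\qquad\nabla\hat F=(P'Q,\ Pq,\ 0).
\]
It satisfies $\inf\hat F=0$ and $\hat F(\mathbf 0)\le6$. Along any unit-speed line, $\nabla\hat F$ is locally Lipschitz, and almost everywhere its derivative has norm at most
\[
(1+P')Q+2P'q+Pq\le8+4\norm{\nabla\hat F}.
\]
By Gr\"onwall's inequality, for points $\mathbf u,\mathbf u'$ at distance $r\le1/6$,
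\[
\norm{\nabla\hat F(\mathbf u)-\nabla\hat F(\mathbf u')}\le(2+\norm{\nabla\hat F(\mathbf u')})(e^{4r}-1)\le(12+6\norm{\nabla\hat F(\mathbf u')})\,r .
\]
So $\hat F$ is $(12,6)$-smooth.

\textbf{The oracle.}
For $t\ge1$, let $x_t=(t-1)\hat\eta s$, $\mathbf u_t=x_t\mathbf e_1$ and $\mathbf v_t=-s\hat b_0(1-s^2)^{-t/2}\mathbf e_1$. We claim that
\begin{equation}\label{eq:small}
\norm{\mathbf v_t}\le P(x_t)\le\norm{\nabla\hat F(\mathbf u_t)}\qquad\text{for }1\le t\le n.
\end{equation}
The second inequality holds because $q(0)=1$. For the first, note that $\norm{\mathbf v_t}\le s\hat b_0e^{ts^2}$ and $P(x_t)\ge e^{\min\{x_t,X\}}\ge\max\{1,e^{(x_t-1)/2}\}$.
\begin{itemize}
\item If $s=\hat\eta/2$, then $ts^2=x_t/2+s^2$ and $se^{s^2}\le e^{-1/2}$. So $\norm{\mathbf v_t}\le e^{(x_t-1)/2}$.
\item Otherwise $s\le\frac12\sqrt{m_0/N}$. Then $ts^2\le m_0/16$ and $s\hat b_0\le\sqrt{m_0}\,e^{-m_0/2}\le e^{-m_0/4}$. So $\norm{\mathbf v_t}\le1$.
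\end{itemize}
This proves \eqref{eq:small}.

The oracle uses fresh randomness for each query. At a point $\mathbf u_t$ with $t\le n$, it returns
\[
\mathbf v_t\ \ \text{with probability }\frac{\sigma_1^2}{4+\sigma_1^2},\qquad
\nabla\hat F(\mathbf u_t)+\frac{\sigma_1^2}4\big(\nabla\hat F(\mathbf u_t)-\mathbf v_t\big)\ \ \text{with probability }\frac4{4+\sigma_1^2}.
\]
This is unbiased. By \eqref{eq:small}, its variance is $\frac{\sigma_1^2}4\norm{\nabla\hat F(\mathbf u_t)-\mathbf v_t}^2\le\sigma_1^2\norm{\nabla\hat F(\mathbf u_t)}^2$. At every other point, the oracle returns $\nabla\hat F\pm\hat\sigma_0\mathbf e_3$ with a uniformly random sign. Assumptions~\ref{as:unbiased} and~\ref{as:var} therefore hold.

\textbf{The climb.}
If the first $t\le n$ answers are $\mathbf v_1,\dots,\mathbf v_t$, then by induction $\hat b_t=\hat b_0(1-s^2)^{-t/2}$ and the next iterate is $\mathbf u_{t+1}$. This happens for $t=n$ with probability
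\[
(1+4/\sigma_1^2)^{-n}\ge e^{-4n/\sigma_1^2}\ge\delta .
\]
We work on this event. By \eqref{eq:small}, the first $n$ gradients have norm at least $1\ge\varepsilon$.

\textbf{The descent.}
For $t>n$, the first coordinate stays at $n\hat\eta s$, where $P'=0$ and $P=\bar P$. The gradient norm is $\bar Pq(y_t)$, where the second coordinate obeys
\[
y_{n+1}=0,\qquad y_{t+1}=y_t-\hat\eta\bar Pq(y_t)/\hat b_t,\qquad \hat b_t^2\ge\bar P^2+(t-n)\hat\sigma_0^2 .
\]
Suppose that $y_t<-4/\kappa$ for some $t\le T$. Each step has length at most $\hat\eta\le1/\kappa$, so the earlier steps that start in $I$ must lower $y$ by at least $2/\kappa$ in total. But such a step, taken at time $j$, lowers $y$ by $\hat\eta\varepsilon/\hat b_j$, and
\[
\sum_{j=n+1}^T\frac{\hat\eta\varepsilon}{\hat b_j}\le\hat\eta\varepsilon\min\Big\{\frac T{\bar P},\frac{2\sqrt T}{\hat\sigma_0}\Big\}\le\frac{\bar P}\varepsilon=\frac1\kappa
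\]
by the choice of $\varepsilon$. This is a contradiction. Hence $y_t\in[-4/\kappa,0]$ for $n<t\le T$, and the gradient norm is at least $\bar P\kappa=\varepsilon$ at these times.

Undoing the scaling,
\[
\min_{t\le T}G_t^2\ge\Big(\frac{L_1\Delta}{36}\Big)^2\varepsilon^2=\min\Big\{\frac{L_1^2\Delta^2}{1296},\ \max\Big\{\frac{\bar P^2L_1\Delta^2}{216\,\eta T},\frac{\bar P\sigma_0\Delta}{12\,\eta\sqrt T}\Big\}\Big\}.
\]
By \eqref{eq:Z} and \eqref{eq:Pbar}, $\bar P^2\ge\bar P\ge ce^{c\Phi_-}$, and the theorem follows.\qed

\subsection{Proof of Proposition~\ref{prop:div}}

Let $\varphi(x,y)=x+\sin(y-2\sin x)$. Then $\partial_x\varphi=1-2\cos(x)\,\partial_y\varphi$, so $\nabla\varphi$ never vanishes. Since $\nabla\varphi$ and $\nabla^2\varphi$ are periodic in both variables, $\norm{\nabla^2e^\varphi}\le C_2\norm{\nabla e^\varphi}$ for an absolute constant $C_2$. By Gr\"onwall's inequality, $e^\varphi$ is $(0,2C_2)$-smooth.

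Define $k$ by $k\eta\sqrt{1-e^{-4\pi}}=2\sqrt2\,\pi$. Let $F(\w)=Be^{\varphi(k\w)}$ and $\w_1=\mathbf0$, with $B>0$ chosen so that $G_1^2=(e^{4\pi}-1)b_0^2$. This function is $(0,2C_2k)$-smooth. It is therefore $(0,L_1)$-smooth once $\eta L_1$ exceeds an absolute constant $C_*$.

We show by induction that $k\w_t=2\pi(t-1)(1,-1)$. At these points $\nabla\varphi=(-1,1)$ and $\varphi=2\pi(t-1)$. If the claim holds up to time $t$, then $G_j=e^{2\pi(j-1)}G_1$ for $j\le t$, and hence $b_t^2=G_t^2/(1-e^{-4\pi})$. Step $t$ thus moves $k\w$ by a distance $2\sqrt2\,\pi$ in the direction $(1,-1)$, which gives the claim at time $t+1$.\qed

\end{document}
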